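\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step #1.}\ }

\title[Existence of Optimal Dividends with a Vanishing Spread]{When Does an Optimal Dividend Strategy Exist?\\ Capital Injections with Monotone Prices\\ and a Vanishing Spread}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

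\begin{abstract}
We study the finite-horizon dividend problem with forced capital injections of Ferrari and Schuhmann. The surplus is a drifted Brownian motion with volatility $\sigma$, a unit of dividends is worth $f(t)$, a unit of capital costs $m(t)$, and the terminal surplus is valued at the price $f(T)$. We assume that $f$ and $m$ are continuous and nonincreasing with $f\le m$, so that the two prices may touch. We associate with them an explicit number $\Lambda\in[0,\infty]$, and prove that an optimal strategy exists if and only if $\Lambda<\infty$. In that case the least expected injection of an optimal strategy, for an initially empty fund, is comparable to $\sigma(\Lambda+\sqrt T)$, with constants that do not depend on the prices. Otherwise the injected capital tends to infinity in probability along every maximizing sequence. For Lipschitz prices with $f'$ bounded away from zero, the criterion becomes $\int_0^T(m-f)^{-1/2}dt<\infty$. For $C^1$ prices of this kind which touch only tangentially and fail the test, we also find the exact rate at which injections blow up when an additional issuance fee is removed.
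\end{abstract}

\maketitle

\noindent\textbf{MSC2020 subject classification}: 93E20, 60G40, 91G05, 60J65

\section{Introduction}

De Finetti \cite{dF} suggested valuing an insurance company by the dividends it is able to pay. In the variant with \emph{capital injections}, the shareholders must also cover every deficit. With an infinite horizon and constant proportional prices, the solution is to keep the surplus between zero and a constant barrier. See Shreve et al.\ \cite{SLG} and L{\o}kka and Zervos \cite{LZ} for diffusions, and Avram et al.\ \cite{APP} for spectrally negative L\'evy processes.

Finite horizons have received less attention. De Angelis and Ekstr\"om \cite{DE} treat the problem without injections. Ferrari and Schuhmann \cite{FS} include injections and let the prices depend on time. With a linear liquidation value, their problem is
\begin{equation}\label{eq:intro}
V=\sup_D\E\bigg[\int_{[0,T]}f(t)\,dD_t-\int_0^Tm(t)\,dI^D_t+f(T)X^D_T\bigg],
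\end{equation}
where $X^D_t=x+\mu t+\sigma W_t-D_t+I^D_t$, and $I^D$ is the least injection that keeps $X^D$ nonnegative. Under a structural assumption on an auxiliary stopping problem, they show that it is optimal to reflect the surplus at a moving boundary. Recently Xu, Xu and Zhang \cite{XXZ} have extended this approach, through a Dynkin game, to freely timed injections.

Both papers require $m>f$ on the whole of $[0,T]$. The reason is given in \cite[Remark 2.2]{FS}: if $m<f$ the value may be infinite, and if $m\equiv f$ the supremum need not be attained, as Ferrari \cite{F} found for an infinite horizon. Time-dependent prices leave a wide range of cases between $m>f$ and $m\equiv f$. Frictions may be waived on certain dates, or discounting may drive both prices to zero at the horizon. Where the spread $m-f$ is small, the manager repeatedly pays cash out and calls it back. We therefore ask: \emph{how much capital does an optimal manager raise, and for which prices is there an optimal strategy at all?}

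We answer both parts for all continuous nonincreasing prices $f\le m$. Call a time interval \emph{active} if $f$ falls across it by more than a certain explicit Gaussian average of future buy-back losses (see \eqref{eq:active}), and let
\[
\Lambda=\sup\sum_i\sqrt{|J_i|},
\]
the supremum running over finite families of nonoverlapping active intervals. Theorem \ref{thm:main} states that \eqref{eq:intro} has a maximizer if and only if $\Lambda<\infty$. In particular, existence does not depend on $x$, $\mu$ or $\sigma$. The theorem also determines the least expected injection of an optimal strategy up to the initial capital and a factor depending only on $|\mu|\sqrt T/\sigma$. This estimate is uniform in the prices, so it is informative also when $m>f$. We are not aware of an earlier criterion or estimate of this kind.

For Lipschitz prices with $f'$ bounded away from zero, the criterion reads
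\[
\int_0^T\frac{dt}{\sqrt{m(t)-f(t)}}<\infty .
\]
Thus a single quadratic contact between the prices destroys existence, while suitable Cantor sets of frictionless dates do not. Existence can fail even for constant proportional costs: if they are discounted at the rate $(T-t)^{-\gamma}$, $\gamma\ge1$, there is an optimal strategy exactly when $\gamma<2$.

The closest probabilistic work is that of Burdzy, Kang and Ramanan \cite{BKR}. For Brownian motion reflected between two \emph{given} curves that touch, they give sufficient conditions for the local time to be finite, and others for it to be infinite. We borrow from them the idea of measuring local time by parabolic boxes. Our main difficulty is that the curve is unknown. It is a free boundary, which may be discontinuous or infinite, and which depends on all future prices. A low boundary produces an active interval, but we have no pointwise converse. In its place we prove that a parabolic box of the continuation region, followed closely by a stopping point, contains only boundedly many nonoverlapping active intervals (Proposition \ref{prop:count}). A partition of $[0,T]$ into such boxes then gives matching bounds. Non-existence needs a further argument, because admissible strategies need not be integrable. The stopping problem we use is that of \cite{FS}, which builds on El Karoui and Karatzas \cite{EKK}. The device of adding a small fee to $m$ appears in \cite{F}.

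Section \ref{sec:problem} describes the model and Section \ref{sec:main} states the theorem, which is proved in Section \ref{sec:proof}. Section \ref{sec:cases} evaluates the criterion in case studies, and computes for some smooth prices the loss caused by a cap on expected injections. Four supporting proofs are in the Appendix.

\section{Problem Formulation}\label{sec:problem}

Let $W$ be a Brownian motion with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions. Fix $T,\sigma>0$, $\mu\in\mathbb R$ and $x\ge0$. Write $Y_t:=\mu t+\sigma W_t$ and $\|Y\|:=\sup_{t\le T}|Y_t|$. For an adapted, nondecreasing, right-continuous, finite process $D$ on $[0,T]$ with $D_{0-}=0$, put
\[
I^D_t:=\sup_{s\le t}(D_s-x-Y_s)^+,\qquad X^D_t:=x+Y_t-D_t+I^D_t .
\]
We call $D$ \emph{admissible} if no lump payment exceeds the current surplus or, equivalently, if $I^D$ is continuous and $I^D_0=0$. These are the right-continuous versions of the strategies of \cite{FS}. As there, no integrability is imposed. Note that
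\begin{equation}\label{eq:Xbound}
0\le X^D_t\le x+2\|Y\| .
\end{equation}
Let $\J(D)$ be the expectation in \eqref{eq:intro}, and $V$ its supremum over admissible $D$.

\begin{assumption}\label{ass}
The functions $f,m:[0,T]\to[0,\infty)$ are continuous and nonincreasing, and the spread $h:=m-f$ is nonnegative.
\end{assumption}

Let $\lambda$ be the measure $-df$. Integration by parts in $f(T)X^D_T$ gives
\begin{equation}\label{eq:cost}
\J(D)=f(0)x+\mu\int_0^Tf(t)\,dt-\E[\K(D)],\qquad
\K(D):=\int_0^TX^D_t\,\lambda(dt)+\int_0^Th(t)\,dI^D_t .
\end{equation}
Hence $\J(D)$ is well defined in $[-\infty,\infty)$, $V$ is finite, and the problem is to minimize $\E[\K(D)]$.

\begin{remark}
A nonincreasing $m$ is the case in which it is natural to inject only at zero; see \cite[Remark 2.4]{FS}. Our proof uses this monotonicity, and the linear liquidation value. The monotonicity of $f$ can be removed (Remark \ref{rem:f}).
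\end{remark}

\section{The Main Result}\label{sec:main}

Let $\xi$ be a standard normal variable. For $t\in[0,T)$, $s\in[0,\infty]$ and $y>0$ define
\[
\psi_t(s):=\begin{cases}(m(t+s)-f(t))^+,&s\le T-t,\\0,&s>T-t,\end{cases}
\qquad G_t(y):=\E\big[\psi_t(y^2/\xi^2)\big].
\]
Both functions are nonincreasing. An interval $[t,t+s]\subset[0,T]$, $s>0$, is \emph{active} if
\begin{equation}\label{eq:active}
f(t)-f(t+s)>G_t(\sqrt s).
\end{equation}
The left side is the loss from keeping a unit of cash during the interval. Since $s/\xi^2$ is distributed as the time a driftless surplus takes to fall by $\sigma\sqrt s$, the right side is the expected loss from paying out the unit that sits at that height and buying it back when it is needed. From $\frac14\psi_t(s)\le G_t(\sqrt s)\le h(t)$ we get
\begin{equation}\label{eq:sandwich}
f(t)-f(t+s)>h(t)\ \Longrightarrow\ [t,t+s]\text{ is active}\ \Longrightarrow\ f(t)-f(t+s)>\tfrac15h(t+s).
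\end{equation}
Intervals are \emph{nonoverlapping} if their interiors are disjoint. Set
\[
\Lambda=\Lambda(f,m):=\sup\Big\{\sum_{i=1}^n\sqrt{|J_i|}:\ n\ge0,\ J_1,\dots,J_n\text{ nonoverlapping and active}\Big\}.
\]

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, an optimal strategy exists if and only if $\Lambda<\infty$. More precisely, the following holds.
\begin{itemize}
\item[(i)] If $\Lambda<\infty$, there are a lower semicontinuous function $b^\star:[0,T)\to[0,\infty]$ and an optimal strategy $D^\star$, with injections $I^\star$, such that
\begin{equation}\label{eq:barrier}
D^\star_t=\sup_{s\le t}\big(x+Y_s+I^\star_s-b^\star(s)\big)^+,\qquad t<T .
\end{equation}
This strategy has the least expected injection among all optimal strategies, and
\begin{equation}\label{eq:twosided}
C^{-1}\sigma(\Lambda+\sqrt T)-x\ \le\ \E[I^\star_T]\ \le\ C\sigma(\Lambda+\sqrt T),
\end{equation}
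where $C$ depends only on $\theta:=|\mu|\sqrt T/\sigma$.
\item[(ii)] If $\Lambda=\infty$ and $D^n$ are admissible strategies with $\J(D^n)\to V$, then $I^{D^n}_T\to\infty$ in probability.
\end{itemize}
\end{theorem}

If $m>f$ on $[0,T]$, then \eqref{eq:sandwich} bounds the number of nonoverlapping active intervals, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:margin}
\Lambda^2\le \frac{5T\,(f(0)-f(T))}{\min h}<\infty .
\end{equation}

\section{On the Proof of Theorem \ref{thm:main}}\label{sec:proof}

Dividing $x$, $Y$ and $D$ by $\sigma$, we may take $\sigma=1$. \emph{In Sections \ref{sec:stop}--\ref{sec:estimate} we assume that $m>f$ on $[0,T]$.} The constants obtained there depend only on $\theta$, which allows us to remove this assumption in Section \ref{sec:limit}.

\subsection{The Stopping Problem and the Reflected Surplus}\label{sec:stop}

For $y\in\mathbb R$ let $S(y):=\inf\{s\ge0:y+Y_s\le0\}$. Following \cite{FS}, define
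\[
u(t,y):=\sup_{\tau\le T-t}\E\big[f(t+\tau)\one_{\{\tau<S(y)\}}+m(t+S(y))\one_{\{S(y)\le\tau\}}\big],
\]
where $\tau$ ranges over stopping times, and put
\[
b(t):=\inf\{y>0:u(t,y)=f(t)\},\qquad \mathcal C:=\{(t,y):0<y<b(t)\}.
\]
The next lemma collects standard facts, which are checked in the Appendix.

\begin{lemma}\label{lem:u}
\begin{itemize}
\item[(i)] One has $f(t)\le u(t,y)\le m(t)$, and $u(t,y)=m(t)$ for $y\le0$. The function $u$ is nonincreasing in each variable, and continuous except at $(T,0)$. Consequently $b:[0,T]\to[0,\infty]$ is lower semicontinuous and positive on $[0,T)$. Also $b(T)=0$.
\item[(ii)] The process $u(t+s,y+Y_s)$, $0\le s\le T-t$, is a supermartingale. It is a martingale up to the first exit of $(t+s,y+Y_s)$ from $\mathcal C$.
\end{itemize}
\end{lemma}

The \emph{reflection at $b$} from $(t,y)\in[0,T)\times[0,\infty)$ is built by alternating the two one-sided Skorokhod maps. Use $D_s=\sup_{t\le r\le s}(y+Y_r-Y_t-b(r))^+$ until the surplus hits zero, then reflect at zero until the surplus is at or above $b$, and repeat. Lower semicontinuity ensures that these suprema are attained and right-continuous in $s$. Only finitely many alternations occur on compact subsets of $[t,T)$, since $b$ is bounded away from zero there. We obtain adapted nondecreasing processes $D$ and $I$, null before $t$, with $I$ continuous, such that $X_s=y+Y_s-Y_t-D_s+I_s\in[0,b(s)]$ on $[t,T)$ and
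\begin{equation}\label{eq:flat}
X_s=b(s)\ \text{ if }D_s>D_r\text{ for all }r<s,\qquad X_s=0\ \text{ if }I_s>I_r\text{ for all }r<s .
\end{equation}
In particular $dD$ is carried by $\{X=b\}$ and $dI$ by $\{X=0\}$. For the starting point $(0,x)$, \eqref{eq:flat} gives
\begin{equation}\label{eq:system}
D_s=\sup_{r\le s}(x+Y_r+I_r-b(r))^+,\qquad I_s=\sup_{r\le s}(D_r-x-Y_r)^+ .
\end{equation}
For c\`adl\`ag boundaries, comparisons like the following are in \cite[Section 3]{BKR}. A proof for our case is in the Appendix.

\begin{lemma}\label{lem:comp}
Let $b\ge b'$ be positive and lower semicontinuous on $[0,T)$, and let $y\ge y'\ge0$. Let $(X,D,I)$ and $(X',D',I')$ be the reflections at $b$ from $(t,y)$ and at $b'$ from $(t,y')$. Then $X\ge X'$, and $I'-I$ is nondecreasing. If $b=b'$, then $I'-I\le y-y'$.
\end{lemma}

Until the end of Section \ref{sec:estimate}, $(X,D,I)$ denotes the reflection at $b$ from $(0,x)$.

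\begin{lemma}\label{lem:ito}
Let $a>0$ and $0\le p\le q<T$. Then
\begin{align*}
\E[I_q-I_p]&\le\frac{q-p}{2a}+\frac a2+|\mu|(q-p)\quad\text{if }b\ge a\text{ on }(p,q],\\
\E[I_q-I_p]&\ge\frac{q-p}{2a}-\frac a2-|\mu|(q-p)\quad\text{if }b\le a\text{ on }(p,q].
\end{align*}
\end{lemma}

\begin{proof}
Let $\chi_a(z):=((a-z)^+)^2$. By the It\^o--Meyer formula,
\[
\chi_a(X_q)-\chi_a(X_p)=\int_p^q\chi_a'(X_{r-})\,dY_r+\int_p^q\one_{\{X_r\le a\}}\,dr-2a(I_q-I_p)+U,
\]
where $U\ge0$ is the contribution of the dividends. In the first case $U=0$, and in the second the indicator equals one. Take expectations, and use $0\le\chi_a\le a^2$ and $|\chi_a'|\le2a$ on $[0,\infty)$.
\end{proof}

\subsection{Relating the Free Boundary to the Active Intervals}

\begin{lemma}\label{lem:active}
Let $0\le t<t+s\le T$ and $|\mu|\sqrt s\le\frac1{10}$. If $b(t)\le\frac12\sqrt s$, then $[t,t+s]$ is active.
\end{lemma}

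\begin{proof}
Put $d:=f(t)-f(t+s)$. Let $\Psi(r):=m(t+r)-f(t)$ for $r\le s$ and $\Psi(r):=-d$ for $r>s$. This function is nonincreasing. Let $R$ be the first time at which $\frac35\sqrt s+W$ hits zero, so that $R$ has the law of $\frac9{25}s/\xi^2$. The bound on $\mu$ gives $S(\frac12\sqrt s)\le R$ on $\{R\le s\}$. Since $u(t,\frac12\sqrt s)=f(t)$, the rule $\tau=s$ yields
\[
0\ge\E\big[\Psi(S(\tfrac12\sqrt s))\big]\ge\E[\Psi(R)].
\]
As $G_t(\sqrt s)\le\E[\psi_t(R)]$, it suffices to show that $\E[\psi_t(R)]<d$. Note that $\PP(\Psi(R)>0)>0$ and $\E[\psi_t(R)]>0$, because $h(t)>0$.

If $\psi_t(s)=0$, then $\psi_t=\Psi^+$, and
\[
0<\E[\psi_t(R)]\le\E[\Psi^-(R)]\le d\,\PP(\Psi(R)<0)<d .
\]
If $\psi_t(s)>0$, then $\psi_t=\Psi$ on $[0,s]$. Since $\psi_t$ is nonincreasing and $\PP(R\le s)=\PP(|\xi|\ge\frac35)>\frac12$,
\[
0<\E[\psi_t(R)]\le\E[\psi_t(R)\mid R\le s]\le d\,\frac{\PP(R>s)}{\PP(R\le s)}<d. \qedhere
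\]
\end{proof}

The following substitute for a converse is the central step of the proof.

\begin{proposition}\label{prop:count}
There is $N=N(\theta)$ with the following property. Let $0<a\le2\sqrt T$ and $0\le p\le q<T$, with $q-p\le a^2$. Suppose that $b>a/4$ on $(p,q]$, and that $b(r)\le a/2$ for some $r\in[q,(q+a^2)\wedge T]$. Then $(p,q]$ contains at most $N$ nonoverlapping active intervals.
\end{proposition}

\begin{proof}
Put $y:=a/8$ and $H(t):=f(t)-f(q)$.

\step1 We show that, for some $c=c(\theta)\in(0,1)$,
\begin{equation}\label{eq:gain}
G_t(y)\ge cH(t),\qquad t\in(p,q).
\end{equation}
Let $Z_s:=y+Y_s$, and let $\rho$ be the minimum of $2a^2$ and the exit time of $(t+s,Z_s)$ from $\mathcal C$. Thus $\rho\le S(y)\wedge(T-t)$. Consider the event
\[
B:=\{Z<a/4\text{ on }[0,a^2],\ \ Z>0\text{ on }[0,2a^2],\ \ Z_{2a^2}\ge a/2\}.
\]
As $|\mu|a\le2\theta$, scaling and Girsanov's theorem bound $\PP(B)$ below by a positive constant depending only on $\theta$.

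On $B$ we have $t+\rho\ge q$, and we claim that $u(t+\rho,Z_\rho)\le f(q)$. If $Z_\rho\ge b(t+\rho)$, the left side equals $f(t+\rho)$. Otherwise $\rho=2a^2$, so that $t+\rho\ge r$ and $Z_\rho\ge a/2$. The monotonicity of $u$ then gives $u(t+\rho,Z_\rho)\le u(r,a/2)=f(r)$. This proves the claim.

Every reward available from $(t,y)$ is at most $f(t)+\psi_t(S(y))$. By the strong Markov property, $u(t+\rho,Z_\rho)\le f(t)+\E[\psi_t(S(y))\mid\mathcal F_\rho]$. Using this bound outside $B$, we get from Lemma \ref{lem:u}
\[
f(t)\le u(t,y)=\E[u(t+\rho,Z_\rho)]\le f(t)+\E[\psi_t(S(y))]-\PP(B)H(t).
\]
The density of $y^2/\xi^2$ is $g_y(s):=y(2\pi s^3)^{-1/2}e^{-y^2/(2s)}$, and that of $S(y)$ on $(0,\infty)$ is $e^{-\mu y-\mu^2s/2}g_y(s)$. So $\E[\psi_t(S(y))]\le e^\theta G_t(y)$, and \eqref{eq:gain} follows.

\step2 In a finite nonoverlapping family of active intervals in $(p,q]$, at most $64$ are longer than $y^2$. List the others from left to right as $[\alpha_i,\beta_i]$, $1\le i\le n$. By \eqref{eq:active} and \eqref{eq:gain},
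\[
H(\alpha_i)-H(\beta_i)>G_{\alpha_i}\big(\sqrt{\beta_i-\alpha_i}\big)\ge G_{\alpha_i}(y)\ge cH(\alpha_i).
\]
Hence $H(\alpha_i)>0$ and $H(\alpha_{i+1})\le(1-c)H(\alpha_i)$. By \eqref{eq:sandwich} we also have
\[
m(\beta_i)-f(q)=h(\beta_i)+H(\beta_i)\le5H(\alpha_i).
\]
Choose an integer $l$ with $5(1-c)^l\le1$. If $i+l\le n$, then
\[
m(\beta_{i+l})\le f(q)+H(\alpha_i)=f(\alpha_i).
\]
In other words, $\psi_{\alpha_i}$ vanishes beyond $d_i:=\beta_{i+l}-\alpha_i$.

\step3 Suppose that $v:=y/\sqrt{d_i}\ge1$. For $s\le d_i$ we have $g_y(s)\le ve^{(1-v^2)/2}g_{\sqrt{d_i}}(s)$. Also $G_{\alpha_i}(\sqrt{d_i})\le G_{\alpha_i}(\sqrt{\beta_i-\alpha_i})\le H(\alpha_i)$. Therefore
\[
cH(\alpha_i)\le G_{\alpha_i}(y)\le ve^{(1-v^2)/2}H(\alpha_i).
\]
This bounds $v$ by a constant $v_0=v_0(\theta)\ge1$. So in all cases $d_i\ge a^2/(64v_0^2)$: any $l+1$ consecutive intervals span at least this length. As $q-p\le a^2$, we conclude that $n\le(l+1)(64v_0^2+1)$.
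\end{proof}

\subsection{Estimating the Injected Capital}\label{sec:estimate}

\begin{proposition}\label{prop:est}
Let $k:=\E[I_{T-}]$. There is $C=C(\theta)$ such that
\[
C^{-1}(\Lambda+\sqrt T)-x\le k\le C(\Lambda+\sqrt T).
\]
\end{proposition}

\begin{proof}
We compare both $k$ and $\Lambda$ with the sum of the scales of one partition.

\step1 Fix $t_0\in(0,T)$ and put $a_0:=\sqrt{T-t_0}$. Given $t_j>0$ and $a_j$, look for points $r\in[(t_j-a_j^2)^+,t_j]$ with $b(r)\le a_j/4$.
\begin{itemize}
\item If there are any, let $t_{j+1}$ be the largest (possibly $t_j$), and let $a_{j+1}:=a_j/2$.
\item If there are none, let $t_{j+1}:=(t_j-a_j^2)^+$ and $a_{j+1}:=2a_j$.
\end{itemize}
Since $b$ is bounded away from zero on $[0,t_0]$, so are the $a_j$. There can thus be only finitely many doublings, and hence finitely many halvings. The procedure ends at an index $n$ with $t_{n+1}=0$.

For $j\le n$, the triple $(p,q,a)=(t_{j+1},t_j,a_j)$ satisfies the hypotheses of Proposition \ref{prop:count}. The bounds $q-p\le a^2$ and $b>a/4$ on $(p,q]$ hold by construction. We have $a_j\le2\sqrt T$, since a doubling at a step $j<n$ requires $a_j^2<T$. As for the point $r$, take $r=T$ if $j=0$, take $r=t_j$ after a halving, and keep the previous $r$ after a doubling.

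Call $j\in\{1,\dots,n-1\}$ a \emph{peak} if $a_j$ exceeds both $a_{j-1}$ and $a_{j+1}$. Put
\[
\Sigma:=\sum_{j=0}^na_j,\qquad\Pi:=\sum_{j\text{ peak}}a_j .
\]
Every index lies on a geometrically decreasing run that starts from a peak, from $0$ or from $n$. Hence
\begin{equation}\label{eq:peaks}
\Sigma\le3(\Pi+a_0+a_n)\le3\Pi+9\sqrt T .
\end{equation}
At a peak, $t_{j-1}-t_j=a_j^2/4$. So $J_j:=[t_{j+1},t_{j+1}+a_j^2/4]$ lies in $[t_{j+1},t_{j-1}]$, and
\begin{equation}\label{eq:low}
\sqrt{|J_j|}=a_j/2,\qquad b(t_{j+1})\le\tfrac12\sqrt{|J_j|}.
\end{equation}
Peaks are never adjacent, so the intervals $J_j$ do not overlap.

\step2 Lemma \ref{lem:ito} with $a=a_j/4$, summed over $j$, gives $\E[I_{t_0}]\le3\Sigma+|\mu|T$. By \eqref{eq:low} and Lemma \ref{lem:active}, each $J_j$ is active or satisfies $\sqrt{|J_j|}\le10|\mu||J_j|$. Thus $\Pi\le2\Lambda+20|\mu|T$. Use \eqref{eq:peaks} and $|\mu|T=\theta\sqrt T$, and let $t_0\uparrow T$. This proves the upper bound.

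\step3 Write $J_j=[t,t+s]$. Since $X_t\le\frac12\sqrt s$ and $X_{t+s}\ge0$,
\[
\E[I_{t+s}-I_t]\ge\E\big[(Y_t-Y_{t+s}-\tfrac12\sqrt s)^+\big]\ge c_1\sqrt s,\qquad c_1:=\E\big[(\xi-\tfrac12-\theta)^+\big].
\]
Hence $\Pi\le2k/c_1$. Now take nonoverlapping active intervals $A_1,\dots,A_\nu$. By Proposition \ref{prop:count}, each $[t_{j+1},t_j]$ overlaps at most $N+2$ of them. The subadditivity of the square root gives
\[
\sum_i\sqrt{|A_i|}\le(N+2)\Sigma+\nu\sqrt{T-t_0}\le(N+2)\big(6k/c_1+9\sqrt T\big)+\nu\sqrt{T-t_0}.
\]
Let $t_0\uparrow T$, and then take the supremum over families. It remains to observe that $k+x\ge\E[(-Y_T)^+]\ge c_1\sqrt T$.
\end{proof}

By \eqref{eq:margin}, $k<\infty$. We shall also start the problem at a stopping time $\tau\le T$, from a square-integrable $\mathcal F_\tau$-measurable surplus $\zeta\ge0$. This means replacing $x+Y_t$ by $\zeta+Y_t-Y_\tau$ and integrating over $[\tau,T]$ in $\K$. The optimality statement below is that of \cite[Theorem 3.2]{FS}. We need it without the hypotheses made there on $b$, so a proof is included in the Appendix.

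\begin{proposition}\label{prop:ver}
The reflection at $b$ from $(\tau,\zeta)$, extended to $T$ by left limits, is admissible and minimizes $\E[\K]$. Its expected total injection is at most $\PP(\tau<T)(k+c_0)$, where $c_0:=x+2\E\|Y\|$.
\end{proposition}

\subsection{Letting the Spread Vanish}\label{sec:limit}

We return to Assumption \ref{ass}. For $\eps>0$, the results above apply to the prices $(f,m+\eps)$. Denote the corresponding objects by $b_\eps$, $(X^\eps,D^\eps,I^\eps)$ and $k(\eps)=\E[I^\eps_T]$. As $\eps\downarrow0$, the function $u$ decreases, hence so does $b_\eps$, and $k(\eps)$ increases by Lemma \ref{lem:comp}. Adding $\eps$ to $m$ raises $G_t$ by at most $\eps$, and the inequality in \eqref{eq:active} is strict. Therefore $\Lambda(f,m+\eps)\uparrow\Lambda$, and
\begin{equation}\label{eq:k0}
C^{-1}(\Lambda+\sqrt T)-x\le k(0+)\le C(\Lambda+\sqrt T).
\end{equation}

For the problem started from $(\tau,\zeta)$, let
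\[
\Phi_{\tau,\zeta}(\eps):=\inf_D\E\big[\K(D)+\eps I^D_T\big],\qquad\eps\ge0,
\]
and let $k_{\tau,\zeta}(\eps)$ be the expected injection of the reflection at $b_\eps$. Write $\Phi:=\Phi_{0,x}$.

\begin{lemma}\label{lem:env}
For $\eps>0$ one has $\Phi_{\tau,\zeta}(\eps)-\Phi_{\tau,\zeta}(0)=\int_0^\eps k_{\tau,\zeta}(v)\,dv$.
\end{lemma}

\begin{proof}
The function $\Phi_{\tau,\zeta}$ is finite, nondecreasing and concave. By Proposition \ref{prop:ver}, $k_{\tau,\zeta}(\eps)$ is a supergradient at each $\eps>0$. It remains to prove continuity at zero. Given an admissible $D$, let $D^n$ follow $D$ until $I^D$ reaches $n$ and pay nothing afterwards. The later injections total at most $2\|Y\|$. By \eqref{eq:Xbound}, for a constant $c$ depending on the prices,
\[
\K(D^n)+\eps I^{D^n}_T\le\K(D)+c(\zeta+\|Y\|)\one_{\{I^D_T\ge n\}}+\eps(n+2\|Y\|).
\]
Take expectations, let $\eps\downarrow0$, and then let $n\to\infty$.
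\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
(i) Let $\Lambda<\infty$. By \eqref{eq:k0}, $I^\eps_T$ increases to an integrable limit as $\eps\downarrow0$. By Lemma \ref{lem:comp}, $I^{\eps'}-I^\eps$ is nondecreasing for $\eps'<\eps$. So $I^\eps$ converges uniformly to a continuous process $I^\star$ with $I^\star_0=0$.

Taking monotone limits in \eqref{eq:system}, we see that $D^\eps$ increases to a finite process $\bar D$, and that $(\bar D,I^\star)$ satisfies \eqref{eq:system} with the boundary $\inf_\eps b_\eps$. Let $b^\star$ be the lower semicontinuous envelope of this boundary. Put $D^\star_t:=\bar D_{t+}$ for $t<T$, and $D^\star_T:=D^\star_{T-}$. Taking right limits in \eqref{eq:system} gives \eqref{eq:barrier} and $I^{D^\star}=I^\star$. Thus $D^\star$ is admissible.

We have $X^\eps_t\to X^{D^\star}_t$ for all but countably many $t$, and $\lambda$ has no atoms. Hence $\K(D^\eps)\to\K(D^\star)$. Fatou's lemma and Lemma \ref{lem:env} give $\E[\K(D^\star)]\le\Phi(0+)=\Phi(0)$, so $D^\star$ is optimal. Since $\E[I^\star_T]=k(0+)$, \eqref{eq:twosided} is \eqref{eq:k0}. Finally, every optimal $D$ satisfies $\eps\,\E[I^D_T]\ge\Phi(\eps)-\Phi(0)=\int_0^\eps k$, whence $\E[I^D_T]\ge k(0+)$.

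\smallskip
(ii) Let $\Lambda=\infty$. Fix an admissible $D$ with $\J(D)>-\infty$, and a level $z>0$. Put
\[
\tau:=\inf\{t:I^D_t\ge z\}\wedge T,\qquad\zeta:=X^D_{\tau-}.
\]
Consider the strategy that follows $D$ on $[0,\tau)$ and then reflects at $b_\eps$. The part of $D$ from $\tau$ onwards has expected cost at least $\Phi_{\tau,\zeta}(0)$. By Lemma \ref{lem:env} and Proposition \ref{prop:ver},
\begin{align*}
\Phi(\eps)&\le\E[\K(D)]+\eps z+\Phi_{\tau,\zeta}(\eps)-\Phi_{\tau,\zeta}(0)\\
&\le\E[\K(D)]+\eps(z+c_0)+\PP(\tau<T)\int_0^\eps k(v)\,dv .
\end{align*}
Subtracting $\Phi(0)$ and rearranging, we find
\[
\PP(I^D_T<z)\le\PP(\tau=T)\le\frac{V-\J(D)+\eps(z+c_0)}{\int_0^\eps k(v)\,dv}.
\]
Along a maximizing sequence this gives $\limsup_n\PP(I^{D^n}_T<z)\le(z+c_0)/k(\eps)$. By \eqref{eq:k0}, the right side tends to zero as $\eps\downarrow0$. This proves (ii). Applied to a constant sequence, it shows that no admissible strategy is optimal.
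\end{proof}

\begin{remark}\label{rem:f}
Suppose that $f$ is not monotone, the rest of Assumption \ref{ass} being in force. Then Theorem \ref{thm:main} holds with $\Lambda(\bar f,m)$, where $\bar f(t):=\max_{[t,T]}f\le m(t)$. Indeed, replacing $f$ by $\bar f$ can only raise the payoff. On the open set $\{f<\bar f\}$ the function $\bar f$ is locally constant, so waiting is strictly better than stopping, and the boundaries $b_\eps$ and $b^\star$ for $\bar f$ are infinite. Thus $D^\eps$ and $D^\star$ earn the same under $f$ and $\bar f$. Since $\E[\K(D^\eps)]\to\Phi(0)$, the two values agree. Every optimal strategy or maximizing sequence for $f$ is therefore one for $\bar f$.
\end{remark}

\section{Evaluating the Criterion: Three Case Studies}\label{sec:cases}

Assumption \ref{ass} is in force, and $\sigma>0$ is again arbitrary. We begin with prices that decrease at a regular pace.

\begin{corollary}\label{cor:int}
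Suppose that $f$ and $m$ are $L$-Lipschitz and that $f'\le-\lambda_0<0$ almost everywhere. Then an optimal strategy exists if and only if $\int_0^Th(t)^{-1/2}dt<\infty$.
\end{corollary}

\begin{proof}
The spread is $L$-Lipschitz. By \eqref{eq:sandwich}, $h<6L|J|$ on every active interval $J$. Hence $\sqrt{|J|}\le\sqrt{6L}\int_Jh^{-1/2}$, and $\Lambda\le\sqrt{6L}\int_0^Th^{-1/2}$.

Conversely, fix $\eps>0$ and put $t_0:=T$. Let $t_{j+1}$ be the largest $t\in[0,t_j]$ with $h(t)+\eps\le\lambda_0(t_j-t)$, or $0$ if there is none. We reach $0$ in finitely many steps. By \eqref{eq:sandwich}, all the intervals $[t_{j+1},t_j]$ are active, except possibly the last. On $(t_{j+1},t_j)$ we have $h(t)+\eps>\lambda_0(t_j-t)$. Therefore $\int_0^T(h+\eps)^{-1/2}\le2(\Lambda+\sqrt T)/\sqrt{\lambda_0}$. Let $\eps\downarrow0$.
\end{proof}

Next we determine the sets of dates on which frictions can be waived.

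\begin{corollary}
For a nonempty closed set $Z\subset[0,T]$ the following are equivalent.
\begin{itemize}
\item[(a)] There are prices, with $f$ strictly decreasing and $\{m=f\}=Z$, for which an optimal strategy exists.
\item[(b)] $Z$ has Lebesgue measure zero, and the components $O_j$ of $[0,T]\setminus Z$ satisfy $\sum_j\sqrt{|O_j|}<\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
Under (a), every interval with left endpoint in $Z$ is active, by \eqref{eq:sandwich}. So $\sum_j\sqrt{|O_j|}\le\Lambda+\sqrt T$. If $|Z|>0$, cutting $Z$ into $n$ consecutive parts of equal measure gives $\Lambda\ge\sqrt{n|Z|}$ for every $n$, which is impossible. Under (b), apply Corollary \ref{cor:int} to $f(t)=T-t$ and $m(t)=T-t+\operatorname{dist}(t,Z)$.
\end{proof}

The third case keeps the constant proportional costs of \cite[Section 5]{FS}, but lets the discount factor vanish at $T$. This happens, for example, if the fund is lost at an independent random time whose distribution has $T$ as its right endpoint.

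\begin{corollary}\label{cor:disc}
Let $f=\eta\varphi$ and $m=\kappa\varphi$, where $\kappa>\eta>0$ and $\varphi$ decreases continuously and strictly from $\varphi(0)=1$ to $\varphi(T)=0$. Define $t_j$ by $\varphi(t_j)=2^{-j}$. Then an optimal strategy exists if and only if
\[
\sum_{j\ge0}\sqrt{t_{j+1}-t_j}<\infty .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:sandwich}, $\varphi$ is divided by at least $1+(\kappa-\eta)/(5\eta)$ across an active interval. So each $[t_j,t_{j+1}]$ overlaps a bounded number of members of a nonoverlapping active family, and $\Lambda$ is at most a constant times the series.

Conversely, choose an integer $l\ge1$ with $2^l\ge\kappa/\eta$, and $R>1$ with $\kappa\PP(\xi^2\ge R)<\eta/2$. Put $d_j:=t_{j+l}-t_j$, so that $\psi_{t_j}\le\kappa2^{-j}\one_{[0,d_j]}$. If $t_n-t_j\ge Rd_j$, then $[t_j,t_n]$ is active, because
\[
G_{t_j}\big(\sqrt{t_n-t_j}\big)\le\kappa2^{-j}\PP(\xi^2\ge R)<\eta2^{-j-1}\le f(t_j)-f(t_n).
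\]
Given $n\ge1$, let $i<n$ be the largest index with $t_n-t_i\ge Rd_i$, or $i=0$ if there is none. For $i<j<n$ we have $t_n-t_{j+l}<(1-1/R)(t_n-t_j)$. Summing geometric series,
\[
\sum_{j=i}^{n-1}\sqrt{t_{j+1}-t_j}\le\sum_{j=i}^{n-1}\sqrt{t_n-t_j}\le C(l,R)\sqrt{t_n-t_i}.
\]
Repeat with $i$ in place of $n$ until the index $0$ is reached. This bounds every partial sum of the series by $C(l,R)(\Lambda+\sqrt T)$.
\end{proof}

For the discount rate $(T-t)^{-\gamma}$, the differences $t_{j+1}-t_j$ decay geometrically if $\gamma=1$, and are of order $j^{-\gamma/(\gamma-1)}$ if $\gamma>1$. So the series converges exactly when $\gamma<2$.

\subsection{An Asymptotic Analysis for Smooth Prices}

When there is no optimal strategy, the strategies $D^\eps$, which are optimal under an additional fee $\eps$, form a maximizing family. For smooth prices we can find their expected injection $k(\eps)$ to leading order. The proof is in the Appendix. It freezes the coefficients locally, as is usual in small-cost asymptotics (see, e.g., Cai et al.\ \cite{CRT}).

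\begin{proposition}\label{prop:asym}
Let $f,m\in C^1([0,T])$ with $f'<0$. Suppose that $\int_0^Th^{-1/2}=\infty$, and that $h'=0$ wherever $h=0$ (which is automatic in $(0,T)$). Then
\[
k(\eps)\sim\frac\sigma2\int_0^T\sqrt{\frac{|f'(t)|}{h(t)+\eps}}\,dt\qquad\text{as }\eps\downarrow0 .
\]
\end{proposition}

This gives the price of a cap on expected injections. We use the fee as a Lagrange multiplier, as Junca et al.\ \cite{JMP} do in a stationary model. Put
\[
\mathcal R(n):=V-\sup\{\J(D):\E[I^D_T]\le n\}.
\]

\begin{corollary}
Let $f,m\in C^1([0,T])$ with $f'<0$, and let $n\to\infty$.
\begin{itemize}
\item[(i)] If $m\equiv f$, then $\displaystyle\mathcal R(n)\sim\frac{\sigma^2}{4n}\Big(\int_0^T\sqrt{|f'(t)|}\,dt\Big)^2$.
\item[(ii)] If $h$ vanishes only at $t_0\in(0,T)$, and $h(t)\sim c(t-t_0)^2$ there with $c>0$, then $\displaystyle\log\mathcal R(n)\sim-\frac{2n}\sigma\sqrt{\frac c{|f'(t_0)|}}$.
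\end{itemize}
\end{corollary}

\begin{proof}
By Lemma \ref{lem:env}, $\mathcal R(n)\ge\int_0^\eps k-\eps n$ for all $\eps>0$. If $k(\eps)\le n$, the strategy $D^\eps$ shows that $\mathcal R(n)\le\int_0^\eps k-\eps k(\eps)$.

In case (i), $k(\eps)\sim A\eps^{-1/2}$ with $A=\frac\sigma2\int_0^T\sqrt{|f'|}$. Take $\eps=A^2/n^2$ in the lower bound and $\eps=(1+\delta)A^2/n^2$ in the upper bound. In case (ii), $k(\eps)\sim A\log(1/\eps)$ with $A=\frac\sigma2\sqrt{|f'(t_0)|/c}$. Take $\eps=e^{-(1+\delta)n/A}$ and $\eps=e^{-(1-\delta)n/A}$ respectively. In both cases let $n\to\infty$ and then $\delta\downarrow0$.
\end{proof}

\begin{remark}
Proposition \ref{prop:asym} might suggest that $\int_0^T\sqrt{|f'|/h}<\infty$ is the general criterion. It is not. In Corollary \ref{cor:disc}, fix times $t_j$ for which the series diverges. Choose a smooth positive discount rate whose integral over $[t_j,t_{j+1}]$ is $\log 2$, all but $4^{-j}$ of which comes from a subinterval of length at most $4^{-j}$. Then $\int_0^T\sqrt{|f'|/h}$ is finite by the Cauchy--Schwarz inequality, but there is no optimal strategy.
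\end{remark}

\appendix

\section{Appendix}

Throughout the Appendix, $\sigma=1$.

\subsection{Proof of Lemma \ref{lem:u}}

(i) The bounds follow from the monotonicity of the prices and the choice $\tau=0$. Put $f(s)=m(s):=f(T)$ for $s\in(T,\infty]$. Then $\tau$ and $\tau\wedge(T-t)$ earn the same reward, so all stopping times may be allowed. For fixed $\tau$ the reward is nonincreasing in $t$ and in $S(y)$. This gives the monotonicity of $u$.

Let $t\le t'$ and $y\le y'$. Given $\tau$, use at $(t',y')$ the rule equal to $\tau$ on $\{\tau<S(y)\}$ and to $\infty$ elsewhere. This shows that
\[
0\le u(t,y)-u(t',y')\le\sup_{s\ge0}|f(t+s)-f(t'+s)|+\E\big|m(t+S(y))-m(t'+S(y'))\big| .
\]
Let both points tend to $(t_0,y_0)\ne(T,0)$, with $y_0\ge0$. Almost surely $S$ is continuous at $y_0$, and $t_0+S(y_0)$ differs from $T$, the only discontinuity of the extended $m$. So the right side tends to zero. By monotonicity, $u$ is continuous at $(t_0,y_0)$. Continuity for $y_0<0$ is clear. The claims about $b$ follow, since $u(t,0)>f(t)$ and $u(T,y)=f(T)$ for $y>0$.

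(ii) We use the following standard result (see \cite{KQ}, and its use in \cite[Section 5]{FS}). The Snell envelope of a bounded, adapted, c\`adl\`ag reward without downward jumps is a supermartingale, and it is a martingale up to the first time it equals the reward. Here the only jump of the reward is upward, at $S=S(y)$. By the Markov property the envelope is $u(t+s\wedge S,y+Y_{s\wedge S})$. This gives the martingale statement. On $\{S\le s\}$ we have $u(t+s,y+Y_s)\le m(t+s)\le m(t+S)$. Hence $\E[u(t+s,y+Y_s)]\le u(t,y)$ for all $t,s,y$, and the Markov property gives the supermartingale statement. \qed

\subsection{Proof of Lemma \ref{lem:comp}}

For a c\`adl\`ag function $F$ of finite variation, the chain rule gives the inequality of measures
\begin{equation}\label{eq:chain}
d(F^+)\le\one_{\{F>0\}}\,dF .
\end{equation}
Take $F=X'-X$, with $F_{t-}=y'-y\le0$. On $\{F>0\}$ we have $X'>0$ and $X<b$, so $dF=-dD'-dI\le0$ there. Hence $X\ge X'$.

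Now \eqref{eq:chain} for $F=X-X'\ge0$ says that $dI-dI'\le dD-dD'$ on $\{X=X'\}$. The subset $\{X=0\}$ carries $dI$, and $dD=dD'=0$ on it. So $dI\le dI'$. If $b=b'$, the subset $\{X'=b\}$ carries $dD'$, and $dI=dI'=0$ on it. So $dD'\le dD$, and
\[
I'-I=y-y'-(D-D')-(X-X')\le y-y'. \qed
\]

\subsection{Proof of Proposition \ref{prop:ver}}

Let $I^{t,y}$ be the injection of the reflection from $(t,y)$, and let $z$ be the position just before time $t$ of the reflection from $(0,x)$. By Lemma \ref{lem:comp} and \eqref{eq:Xbound}, pathwise,
\[
I^{t,y}_{T-}\le I^{t,0}_{T-}\le I^{t,z}_{T-}+z\le I^{0,x}_{T-}+x+2\|Y\| .
\]
The strong Markov property gives the stated bound on the injection, and hence admissibility.

Now let $(X,D,I)$ be the reflection from $(\tau,\zeta)$. We work on $\{\tau<T\}$, since all costs vanish otherwise. We use $P_t:=u(t,X_t)$, $\tau\le t<T$, as a shadow price, in the spirit of the first-order conditions of Bank and Riedel \cite{BR}.

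\step1 \emph{$P$ is a continuous supermartingale.} Fix $T'<T$ and $\delta>0$, and put $Q:=X-Y$. Let $\tau_0:=\tau$ and $\tau_{j+1}:=\inf\{t>\tau_j:|Q_t-Q_{\tau_j}|\ge\delta\}$. Only finitely many of these times precede $T'$. Define $X^\delta_t:=Q_{\tau_j}+Y_t$ on $[\tau_j,\tau_{j+1})$, so that $|X^\delta-X|<\delta$.

Let $t=\tau_{j+1}\le T'$. If $Q_t\le Q_{\tau_j}-\delta$, then $D_t>D_r$ for all $r<t$, and \eqref{eq:flat} gives $X^\delta_{t-}>X^\delta_t=b(t)$. Otherwise \eqref{eq:flat} gives $X^\delta_{t-}<X^\delta_t=0$. In both cases $u(t,X^\delta_t)$ does not jump. By Lemma \ref{lem:u} and the strong Markov property at each $\tau_j$, it is a bounded continuous supermartingale on $[\tau,T']$. As $\delta\downarrow0$ it converges uniformly to $P$.

Thus $P$ extends continuously to $T$, and $P=P_\tau+M-A$. Here $A$ is continuous and nondecreasing, and $M$ is a continuous martingale, square-integrable because $P$ is bounded.

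\step2 \emph{$dA$ is carried by $\{X=0\}$.} Fix rationals $q\ge0$ and $e>0$, and put $\alpha:=q\vee\tau$. On $\{\alpha<T'\}$ let $\beta:=\inf\{t\ge\alpha:X_t\le e\}\wedge T'$. Construct $X^\delta$ as above, starting at $\alpha$, with $2\delta<e$. On $[\alpha,\beta)$ we have $0<X^\delta-\delta<X\le b$. Since $I$ is constant on $[\alpha,\beta]$, the jumps of $X^\delta$ there are downward. So $u(t,X^\delta_t-\delta)$ is a martingale between jumps, and its jumps are nonnegative. Letting $\delta\downarrow0$ shows that $P$ is a submartingale on $[\alpha,\beta]$, whence $A_\beta=A_\alpha$. As $X$ has no upward jumps, each $t\in(\tau,T)$ with $X_t>0$ is interior to one of countably many such intervals.

\step3 Put $w:=P-f$. Then $0\le w\le h$, with $w=0$ on $\{X=b\}$ and $w=h$ on $\{X=0\}$ before time $T$. Also $w_TX_T=0$, by the continuity of $u$ on $\{T\}\times(0,\infty)$. Let $(\tilde X,\tilde D,\tilde I)$ belong to any admissible strategy. The process $F:=X-\tilde X$ has finite variation, and $F_{\tau-}=0$. Integration by parts and Step 2 give
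\begin{align*}
0\ge w_TF_T&=\int_{[\tau,T]}w\,\big(d\tilde D-dD+dI-d\tilde I\big)+\int_\tau^TF\,d\lambda+\int_\tau^T\tilde X\,dA+\int_\tau^TF_-\,dM\\
&\ge\K(D)-\K(\tilde D)+\int_\tau^TF_-\,dM .
\end{align*}
Since $|F|\le\zeta+2\|Y\|\in L^2$, the Burkholder--Davis--Gundy inequality shows that the last integral has mean zero. Hence $\E[\K(D)]\le\E[\K(\tilde D)]$. \qed

\subsection{Proof of Proposition \ref{prop:asym}}

Fix $\delta\in(0,\frac1{10}]$, and write
\[
h_\eps:=h+\eps,\qquad\beta(t):=\sqrt{h_\eps(t)/|f'(t)|},\qquad\ell(t):=\beta(t)^2/\delta .
\]
By compactness, $h'$ is small wherever $h$ is small. So there is $e>0$, independent of $\eps$, with the following property. If $h_\eps(t)\le e$, then $4|\mu|\beta(t)\le\delta$, and the ratios $f'(r)/f'(t)$ and $h_\eps(r)/h_\eps(t)$ lie in $[1-\delta,1+\delta]$ for $t\le r\le(t+3\ell(t))\wedge T$.

\step1 We show that
\begin{equation}\label{eq:bsharp}
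(1-4\delta)\beta(t)\le b_\eps(t)\le(1+4\delta)\beta(t)\qquad\text{if }h_\eps(t)\le e\text{ and }t+\ell(t)\le T .
\end{equation}
Drop the argument $t$ from $\beta$ and $\ell$. By the \emph{gain} of a stopping rule we mean its reward minus $f(t)$, divided by $|f'(t)|$.

Let $a:=(1+4\delta)\beta$, and start the stopping problem at $(t,a)$. Given $\tau$, put $\rho:=\tau\wedge S\wedge\ell$, where $S=S(a)$. The reward is at most $f(t+\rho)+h_\eps(t+\rho)(\one_{\{\rho=S\}}+\one_{\{\rho=\ell\}})$. Since $\beta^2\one_{\{\rho=\ell\}}\le\delta\rho$, the gain is at most $(1+\delta)\beta^2\one_{\{\rho=S\}}-(1-3\delta)\rho$. With $\chi_a$ as in Lemma \ref{lem:ito}, It\^o's formula gives
\[
a^2\PP(\rho=S)\le\E[\chi_a(a+Y_\rho)]\le(1+\delta)\E[\rho].
\]
As $(1+\delta)^2\le(1-3\delta)(1+4\delta)^2$, the expected gain is nonpositive. So $b_\eps(t)\le a$.

Now let $a:=(1-4\delta)\beta$ and $0<z<a$, and write $S=S(z)$. Stop at the minimum $\rho$ of $\ell$ and the exit time of $z+Y$ from $(0,a)$. The gain is at least $(1-\delta)\beta^2\one_{\{\rho=S\}}-(1+\delta)\rho$, and
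\[
a^2\PP(\rho=S)+\delta\E[\rho]\ge\E[\chi_a(z+Y_\rho)]>(1-\delta)\E[\rho].
\]
As $(1-\delta)(1-2\delta)\ge(1+\delta)(1-4\delta)^2$, the expected gain is positive. So $b_\eps(t)>z$, and \eqref{eq:bsharp} follows.

\step2 Divide $[0,T]$ into finitely many intervals, independent of $\eps$, on each of which either $h\le e/2$ (first kind) or $h\ge e/4$ (second kind). Let $\eps\le e/2$. In an interval $[p,q]$ of the first kind, start at $p$ and cut off consecutive blocks $[t,t+\ell(t)]$ as long as $t+3\ell(t)\le q$. Then \eqref{eq:bsharp} applies at every point of a block, so $b_\eps=(1+O(\delta))\beta(t)$ on it. Lemma \ref{lem:ito} gives
\[
\E\big[I^\eps_{t+\ell(t)}-I^\eps_t\big]=(1+O(\delta))\frac{\ell(t)}{2\beta(t)}=(1+O(\delta))\int_t^{t+\ell(t)}\frac{dr}{2\beta(r)},
\]
with absolute implied constants.

There remain the intervals of the second kind, and one final piece of each interval of the first kind. On each of these, say $[p,q]$, we have $h_\eps(r)\ge c(q-r)$ with $c>0$ independent of $\eps$. So $\int_p^q\beta^{-1}$ is bounded in $\eps$. If $L$ is a Lipschitz constant of the prices, then $h_\eps<6L|J|$ on every interval $J$ that is active for $(f,m+\eps)$. Hence, for a small $c'>0$ independent of $\eps$, the interval $[r,r+c'(q-r)]$ is not active, and Lemma \ref{lem:active} gives $b_\eps(r)>\frac12\sqrt{c'(q-r)}$ on $[p,q)$. Apply Lemma \ref{lem:ito} between the consecutive points $q-2^{-j}(q-p)$ and sum the resulting geometric series. This shows that $\E[I^\eps_q-I^\eps_p]$ is also bounded in $\eps$.

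Altogether $k(\eps)=(1+O(\delta))\int_0^T(2\beta)^{-1}+O_\delta(1)$. The integral diverges as $\eps\downarrow0$, and $\delta$ is arbitrary. \qed

\end{document}
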